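# THE EXACT WORST-CASE ERROR OF SELF-REPRESENTATIVE SAMPLING OF STATIONARY SIGNALS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary signal is a dataset with one column per time instant, and sampling it without an anti-aliasing filter is column subset selection. We determine exactly what the distribution of its spectral values guarantees for this problem. Let $f$ be an integrable power spectral density on $\mathbb R^n$. Suppose that $d$ point samples per unit volume are taken at optimal locations in a large window, each with white noise of variance $\eta\ge0$. We prove that the supremum, over all rearrangements of $f$, of the mean squared error of the best linear reconstruction equals the positive solution $\Psi$ of

$$\Psi=\int\frac{f(\xi)}{1+d\,f(\xi)/(\eta+\Psi)}\,d\xi ,$$

and equals zero when there is no such solution. Volume sampling achieves this value. Our main result is the converse. For fixed $f$ and $\eta$, one rearranged spectrum forces this error, up to any prescribed tolerance, on every sampling set at every rate, including sets designed for that spectrum. As an application, we show that for noiseless samples and the objective "error plus $\lambda$ times rate", giving up the filter costs a factor of exactly 2 in the worst case. We also obtain sharp noiseless approximation ratios in terms of oversampling and of the condition number.

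## INTRODUCTION

Self-representative approximation reconstructs a dataset from a few of its own members. Anonymous (n.d.) call the number of members needed for a given accuracy the *self-rank*. They argue that it should be governed by the spectrum of the data, as the sampling rate is in Shannon's theorem. In their Problem (5) they write Shannon sampling itself as an optimization over sampling instants, and they note its classical solution for bandlimited signals. We study this optimization for arbitrary integrable spectra.

Consider a centered stationary signal on $\mathbb R^n$ with spectral density $f\ge0$, where $0<\int f<\infty$. Put $\mathbf e_t(\xi)=e^{2\pi i\,t\cdot\xi}$. The value of the signal at $t$ is represented isometrically by the column $a_t=\sqrt f\,\mathbf e_t\in L^2(\mathbb R^n)$. For a window $W=[0,T]^n$ and a list $\mathbb S=(t_1,\dots,t_K)$ of points of $\mathbb R^n$, define

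$$\mathrm{Err}_f(\mathbb S)=\int_W\ \min_{v\in\mathbb C^K}\Big\{\Big\|a_t-\sum_{k=1}^K v_k a_{t_k}\Big\|^2+\eta|v|^2\Big\}\,dt. \tag{1}$$

This is the integrated mean squared error of the best linear reconstruction from samples with independent noise of variance $\eta$. The points may be repeated, arbitrarily close together, or outside $W$. For $\eta=0$, (1) is the cost function of the column subset selection problem (CSSP).

The values of $f$ play the role of squared singular values. We write $g\sim f$, and call $g$ a *rearrangement* of $f$, if $|\{g>y\}|=|\{f>y\}|$ for all $y>0$. Bandwidth, condition number, effective dimension and low-rank approximation error are all unchanged by rearrangement. No guarantee based on such quantities can therefore beat the worst case over $g\sim f$. Our contributions are the following.

- We compute this worst case exactly, for every $f$, dimension, rate and noise level (Theorems 1 and 2).
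- We construct one spectrum that is as hard for a sampler who knows it as a random spectrum is for a sampler who does not.
- We derive the worst-case self-rank of a stationary signal and three sharp approximation ratios.

## RELATED WORK AND MOTIVATION

Shannon (1949) and Landau (1967) identify the critical rate for signals of finite bandwidth. When a bank of filters may precede the sampler, the noiseless error at rate $d$ can be brought down to the energy outside the best band of measure $d$ (Kipnis et al., 2016). For point samples, Mohammadi & Marvasti (2014) study optimal locations for bandlimited periodic signals. Avron et al. (2019) show that the statistical dimension determines the sample complexity of a related problem up to constant and logarithmic factors. Bownik & van Velthoven (2024) construct stable sampling sets near the critical rate.

For matrices, the expected error of volume sampling is an explicit function of the spectrum (Deshpande et al., 2006; Guruswami & Sinop, 2012). Belhadji et al. (2020) analyze a continuous version. Dereziński et al. (2020) give spectrum-dependent upper bounds, with lower bounds for specially built matrices. Amsel et al. (2026, Problem 4.7) ask how tight volume sampling is for a prescribed spectrum. Theorem 1 adapts the known upper bound. Theorem 2 gives large-window tightness within the narrow class of stationary kernels, and also covers noise.

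The formula for $\Psi$ is familiar. It is the fixed point of Tse & Hanly (1999) for random spreading sequences. It is also one of Sollich's (1999) approximations to the learning curve of Gaussian process regression with *random* inputs. We show that it is the exact worst-case learning curve for *optimal* inputs.

Chen et al. (2017) prove minimax bounds on capacity loss when the sampler is fixed before the active bands are chosen. Haikin et al. (2021) compare fixed frames under random erasures. In our problem the sampler moves last, so a random choice of spectrum does not by itself give a lower bound. We overcome this by translating the spectrum. Translations are also the tool by which Kozma et al. (2021) construct a set with no Riesz basis of exponentials.

Table 1: Comparison with the closest results.

| Work | Setting | Lower bound |
|---|---|---|
| Kipnis et al. (2016) | stationary signals, filters allowed | exact |
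| Chen et al. (2017) | sampler does not know the bands | capacity loss |
| Avron et al. (2019) | point samples, spectral prior | order of the sample count |
| Dereziński et al. (2020) | general matrices | special spectra |
| This paper | point samples, known spectrum | exact worst case over $g\sim f$, for every $f$ |

## SELF-RANK OF A STATIONARY SIGNAL

Fix $n\ge1$ and $\eta\ge0$. The optimal error at rate $d$ and the self-rank at accuracy $E$, both per unit volume, are

$$\mathcal E_f(d)=\lim_{T\to\infty}T^{-n}\inf_{|\mathbb S|\le dT^n}\mathrm{Err}_f(\mathbb S),\qquad S_f(E)=\inf\{d:\mathcal E_f(d)\le E\}. \tag{2}$$

The limit exists by Lemma 5. For $x\ge0$ put

$$\phi_f(x)=\int\frac{f}{1+xf},\qquad \psi_f(x)=x\,\phi_f(x).$$

The function $\phi_f$ decreases strictly from $\int f$ to $0$, and $\psi_f$ increases strictly from $0$ to $|\{f>0\}|$. Define $x_*$ and $\Psi_f(d)$ by

$$\eta x_*+\psi_f(x_*)=d,\qquad \Psi_f(d)=\phi_f(x_*). \tag{3}$$

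Then $x_*=d/(\eta+\Psi_f(d))$, which gives the equation in the abstract. If $\eta=0$ and $d\ge|\{f>0\}|$, there is no solution, and we set $x_*=\infty$ and $\Psi_f(d)=0$. The function $\Psi_f$ is continuous, decreases strictly while it is positive, and tends to $0$. It is unchanged by rearrangement of $f$.

## AN ALGORITHM FOR SAMPLING AND ITS OPTIMALITY

Let $G_{\mathbb S}$ be the Gram matrix of $a_{t_1},\dots,a_{t_K}$.

> **Algorithm 1: Volume sampling with noise**
>
> **Require:** $f$, $\eta$, $d$ and $T$. **Output:** $\mathbb S$.
> 1. Set $K=\lfloor dT^n\rfloor$.
> 2. Draw $\mathbb S\in W^K$ with density proportional to $\det(G_{\mathbb S}+\eta I)$.

**Theorem 1.** *For every integrable spectral density $f$, every $\eta\ge0$ and every $d>0$, Algorithm 1 satisfies $\limsup_{T\to\infty}T^{-n}\,\mathbb E\,\mathrm{Err}_f(\mathbb S)\le\Psi_f(d)$.*

Our main result is the matching lower bound.

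**Theorem 2.** *Let $f$ be an integrable spectral density on $\mathbb R^n$, and let $\eta\ge0$ and $\varepsilon>0$. There is an even density $g\sim f$ such that, for every $T>0$ and every finite list $\mathbb S$,*

$$T^{-n}\,\mathrm{Err}_g(\mathbb S)\ \ge\ \Psi_f\big(|\mathbb S|/T^n\big)-\varepsilon .$$

*Consequently, $\ \sup_{g\sim f}\mathcal E_g(d)=\Psi_f(d)$ for every $d>0$.*

**Remark 1.** Since $g$ is even, it is the spectrum of a real signal. If the signal and the noise are Gaussian, the posterior variance does not depend on the observed values. The bound then also holds for nonlinear reconstruction from a fixed number of adaptively chosen samples.

**Remark 2.** Let $n=d=1$, and let $f$ be the indicator of a unit interval. Shannon sampling has error $\eta/(1+\eta)$, whereas $\Psi_f(1)=\frac12\big(\sqrt{\eta^2+4\eta}-\eta\big)$. Thus, for each small $\eta$, the same band can be rearranged so that every sampling set at the Landau rate has error at least about $\sqrt\eta$.

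**Remark 3.** The hard spectra are highly fragmented. We do not determine $\mathcal E_f(d)$ for an individual arrangement, and we do not claim that the supremum is attained.

Both theorems are proved in the supplementary material.

## APPLICATIONS

### WORST-CASE SELF-RANK

**Corollary 3.** *Let $0<E<\int f$, and let $x$ solve $\phi_f(x)=E$. Then $\sup_{g\sim f}S_g(E)=x(\eta+E)$.*

*Proof.* By (3), $\Psi_f$ equals $E$ at the rate $x(\eta+E)$ and exceeds $E$ at every smaller rate. Apply Theorem 2. ∎

### SHARP APPROXIMATION RATIOS

The counterpart of the best rank-$K$ error is $\mathrm{tail}_f(w)=\inf_{|F|\le w}\int_{F^c}f$. With ideal filters, the optimum of "error plus $\lambda$ times rate" is $\inf_w\{\mathrm{tail}_f(w)+\lambda w\}=\int\min(f,\lambda)$.

**Corollary 4.** *Let $\eta=0$. The following inequalities hold, and none of their constants can be lowered.*

*(a) For $\lambda>0$: $\ \inf_d\{\mathcal E_f(d)+\lambda d\}\le2\int\min(f,\lambda)$.*

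*(b) For $d>w>0$: $\ \mathcal E_f(d)\le\frac{d}{d-w}\,\mathrm{tail}_f(w)$.*

*(c) Suppose that the positive values of $f$ lie within a factor $\kappa^2$ of each other, and that $d=\beta\,|\{f>0\}|$ with $0<\beta<1$. Then $\mathcal E_f(d)\le\varrho\,\mathrm{tail}_f(d)$, where $\varrho$ is the positive root of $(1-\beta)\varrho^2+(2\beta-1)\varrho=\beta\kappa^2$. For $\beta=1/2$, this gives $\varrho=\kappa$.*

*Proof.* By Theorems 1 and 2, it suffices to prove each claim with $\Psi_f$ in place of $\mathcal E_f$. For $L>1$, let $f_L$ equal $L$ on a set of measure $1$, equal $1/L$ on a set of measure $L$, and vanish elsewhere. Then

$$\phi_{f_L}(x)=\frac1{x+1/L}+\frac1{1+x/L}\ \ge\ \frac4{(1+x)(1+1/L)}.$$

(a) At the rate $\psi_f(1/\lambda)$, the objective is $2\int\lambda f/(\lambda+f)\le2\int\min(f,\lambda)$. For sharpness, scale to $\lambda=1$. We have $\int\min(f_L,1)=2$. For $d<L+1$, the objective is $(1+x_*)\phi_{f_L}(x_*)\ge4L/(L+1)$. For larger $d$, this bound is immediate. Let $L\to\infty$.

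(b) If $x_*<\infty$, then $d=\psi_f(x_*)\le w+x_*\mathrm{tail}_f(w)$ and $\Psi_f(d)=d/x_*$. For sharpness, scale to $w=1$. Then $\mathrm{tail}_{f_L}(1)=1$ and $\psi_{f_L}(x)\to1+x$ for $x>0$, so $x_*\to d-1$.

(c) Normalize the mean of the lowest $1-\beta$ fraction of the positive values to $1$. The other values are then at most $\kappa^2$. Replace the two groups by the constants $1$ and $\kappa^2$. This preserves $\mathrm{tail}_f(d)$. By concavity and monotonicity of $y\mapsto xy/(1+xy)$, it can only increase $\psi_f$, and hence $\Psi_f(d)=d/x_*$. For the two-valued density, (3) reads $(1-\beta)x_*(1+\kappa^2x_*)=\beta(1+x_*)$, and the ratio is $\varrho=\beta/((1-\beta)x_*)$. Eliminating $x_*$ gives the stated equation. ∎

**Remark 4.** For $\kappa>1$, the ratio in (c) exceeds $1$ even in the large-window limit. This contrasts with the ratio $1+(\kappa^2-1)/(N-K)$ stated for matrices with $N$ rows in Theorem 2 of Anonymous (n.d.). That bound does not hold as stated, and we do not use it. Take $K$ diagonal $2\times2$ blocks, each with Gram matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Then $N=2K$, $\kappa^2=3$, and the best squared rank-$K$ error is $K$. Selecting $0$, $1$ or $2$ columns of a block leaves error $4$, $3/2$ or $0$. Any $K$ columns therefore leave at least $3K/2$, which exceeds $(1+2/K)K$ for $K\ge5$. Duplicating every column gives a wide matrix with the same ratio.

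## CONCLUSION

For stationary signals, equation (3) is the strongest guarantee on the point-sampling error that the distribution of spectral values can give. Volume sampling meets it. No rule can improve it uniformly, whatever its running time or its knowledge of the spectrum. A better bound must use where the spectral values are located.

---

# Supplementary Material

## IDEA OF THE LOWER BOUND

The proof has three steps.

1. If narrow bands receive independent random powers after the measurements are fixed, no measurement scheme does appreciably better than $\Psi$ (Lemma 6).
2. There is one sequence of powers whose short translates imitate independent powers against all measurement schemes at once (Lemmas 7 and 8).
3. A sampling set has the same error on a spectrum and on its translates (Lemma 5). A set designed for this one spectrum must therefore serve all of them.

## PROOFS OF LEMMAS AND THEOREMS

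**Lemma 5.** *(i) If $g\ge f$, then $\mathrm{Err}_g\ge\mathrm{Err}_f$. (ii) Translating $f$ does not change $\mathrm{Err}_f(\mathbb S)$. (iii) The limit in (2) exists and equals the infimum over $T>0$.*

**Proof.** Part (i) is clear from (1). A translation by $\zeta$ is undone by multiplying $v_k$ by $\mathbf e_{t_k-t}(\zeta)$, which preserves $|v|$. This proves (ii).

For (iii), pack $\lfloor T'/T\rfloor^n$ translates of $[0,T]^n$ into $[0,T']^n$, and use a translate of the same list in each. Additional samples cannot increase the error. The uncovered part has volume $o(T'^n)$ and pointwise error at most $\int f$. So the upper limit as $T'\to\infty$ is at most the value at $T$. ∎

Below, $\|\cdot\|_F$ is the Frobenius (Hilbert–Schmidt) norm. We write $\mathcal F:L^2(W)\to L^2(\mathbb R^n)$ for the isometry $u\mapsto\int_Wu(t)\mathbf e_t\,dt$.

**Proof of Theorem 1.** Let $\lambda_i$ be the squared singular values of $\mathcal A=\sqrt f\,\mathcal F$, and let $e_m$ denote the elementary symmetric polynomials. Expanding in principal minors and using Fredholm's formula gives

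$$Q_K:=\frac1{K!}\int_{W^K}\det(G_{\mathbb S}+\eta I)\,d\mathbb S=\sum_{m=0}^Ke_m(\lambda)\frac{(\eta T^n)^{K-m}}{(K-m)!}.$$

This is positive, because distinct exponentials are linearly independent on any set of positive measure. By the Schur complement formula, appending $t$ to $\mathbb S$ multiplies the determinant by $\eta$ plus the integrand in (1). With $x_T=Q_K/Q_{K+1}$, we obtain

$$\mathbb E\,\mathrm{Err}_f(\mathbb S)=(K+1)/x_T-\eta T^n. \tag{4}$$

Take finitely many positive numbers $y_i$, more than $K$ in number, and put $x=e_K(y)/e_{K+1}(y)$. A superscript $(i)$ means that $y_i$ is omitted. Newton's inequality and the identity $e_m=e_m^{(i)}+y_ie_{m-1}^{(i)}$ give $e^{(i)}_{K-1}/e_K^{(i)}\le x$. Hence

$$K=\sum_i \frac{y_ie^{(i)}_{K-1}}{e_K}\le\sum_i\frac{xy_i}{1+xy_i}.$$

Apply this to $\lambda_1,\dots,\lambda_m$ together with $m$ copies of $\eta T^n/m$ (omitted if $\eta=0$). Letting $m\to\infty$,

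$$K\le\eta T^nx_T+\sum_i\frac{x_T\lambda_i}{1+x_T\lambda_i}. \tag{5}$$

Next we prove one half of Szegő's limit theorem. For fixed $x>0$,

$$\sum_i\frac{x\lambda_i}{1+x\lambda_i}=\min_Z\big\{x\|\mathcal A(I-Z)\|_F^2+\|Z\|_F^2\big\}.$$

Take $Z$ with kernel $\zeta(s-t)$, where $\zeta$ is smooth and compactly supported, and put $\hat\zeta=\int\zeta(s)\mathbf e_s\,ds$. The column of $\mathcal A(I-Z)$ at $t$ has bounded norm. It equals $(1-\hat\zeta)a_t$ unless $t$ is within a fixed distance of $\partial W$. Thus

$$\limsup_{T\to\infty} T^{-n}\sum_i\frac{x\lambda_i}{1+x\lambda_i}\le\int\big(xf|1-\hat\zeta|^2+|\hat\zeta|^2\big).$$

The functions $\hat\zeta$ are dense in $L^2((1+f)\,d\xi)$. Letting $\hat\zeta\to xf/(1+xf)$ turns the right side into $\psi_f(x)$.

If $x<x_*$, then $\eta x+\psi_f(x)<d$, so (5) forces $x_T>x$ for large $T$. By (4), the limiting error is at most $d/x-\eta$. Let $x\uparrow x_*$. ∎

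### A finite model

Let $\tau$ be the normalized trace on $\mathbb C^N\otimes\mathbb C^\ell$. For $q\in[0,\infty)^N$ and $H\succeq0$, put

$$D=D(q)=\mathrm{diag}(q)\otimes I_\ell,\qquad \Sigma(q,H)=D^{1/2}(I+D^{1/2}HD^{1/2})^{-1}D^{1/2}.$$

The ridge regression formula gives

$$\operatorname{tr}\Sigma(q,VV^*)=\min_Z\big\{\|D^{1/2}(I-VZ)\|_F^2+\|Z\|_F^2\big\}. \tag{6}$$

The minimizer $Z=(I+V^*DV)^{-1}V^*D$ has operator norm at most $\|D\|^{1/2}/2$.

Fix a nonzero simple function $f_0\ge0$ whose support has measure $w_0<\infty$. Fix also a total bandwidth $B$, with

$$B=w_0\ \text{ if }\eta=0,\qquad B\ge2w_0\ \text{ if }\eta>0 .$$

Let $\mu$ be the probability law that gives mass $|\{f_0=a\}|/B$ to each $a>0$ and the remaining mass to $0$. Call $H\succeq0$ *$d$-admissible* if

$$\operatorname{rank}H\le dN\ell/B\qquad\text{and}\qquad\eta\,\tau(H)\le d.$$

**Lemma 6 (independent powers).** *Let $q_1,\dots,q_N$ be independent with law $\mu$, and let $H$ be a fixed $d$-admissible matrix. Then*

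$$B\,\mathbb E\,\tau\big(\Sigma(q,H)\big)\ge\Psi_{f_0}(d)-c_0/B .$$

*The constant $c_0$ depends only on $f_0$, $d$ and $\eta$, and $c_0=0$ if $\eta=0$.*

The proof uses the leave-one-out identity of random matrix theory. For $\eta>0$, it adds an interpolation in the spirit of Franz & Leone (2003).

**Proof.** We drop the subscript $f_0$ and write $\Psi=\Psi_{f_0}(d)$. We may assume $x_*<\infty$ and $H\neq0$.

*Step 1: leaving out one band.* Write $H=VV^*$, where $V$ has $K=\operatorname{rank}H$ columns and block rows $V_1,\dots,V_N\in\mathbb C^{\ell\times K}$. Put $\theta=B/(N\ell)$, so that $\theta K\le d$. Let

$$C=\sum_jq_jV_j^*V_j,\qquad X_j=V_j\,(I+C-q_jV_j^*V_j)^{-1}V_j^* .$$

The matrix $X_j\succeq0$ is independent of $q_j$. The Woodbury identity gives

$$\Sigma=D-DV(I+C)^{-1}V^*D,\qquad V_j(I+C)^{-1}V_j^*=X_j(I+q_jX_j)^{-1}.$$

So the $j$th diagonal block of $\Sigma$ is $q_j(I+q_jX_j)^{-1}$. Let $\mathsf x$ be a uniformly chosen eigenvalue of $X_j$, with $j$ also uniform. Averaging over $q_j$ first,

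$$\theta\,\mathbb E\operatorname{tr}\Sigma=\mathbb E\,\phi(\mathsf x),\qquad \theta\,\mathbb E\operatorname{tr}\big(C(I+C)^{-1}\big)=\mathbb E\,\psi(\mathsf x). \tag{7}$$

*Step 2: a constraint on $\mathsf x$.* If $\eta=0$, put $\Theta=\psi$. Then (7) gives $\mathbb E\,\Theta(\mathsf x)\le\theta K\le d=\Theta(x_*)$.

If $\eta>0$, put $c=\Psi/\eta$, $\Lambda(x)=\int\log(1+xf_0)$ and $\Theta=\Lambda+c\psi$. We claim that

$$\mathbb E\,\Theta(\mathsf x)\le\Theta(x_*)+4w_0^2/B. \tag{8}$$

For $s\in[0,1]$, let $\mathbb E_s$ refer to independent $q_j$ with law $(1-s)\delta_0+s\mu$. Define

$$\Phi(s,z)=\mathbb E_s\log\det(zI+C),\qquad F(s)=\Phi\big(s,\,1+c(1-s)\big).$$

We show that $F$ is almost concave. Put $p=w_0/B\le1/2$ and $\rho=1/(1-sp)\le2$. When $q_j=0$, let $\nabla_{j,a}u$ be the change in a function $u(q)$ caused by raising $q_j$ to $a$. Each event $q_j=0$ has probability $1/\rho$. Differentiating the product law therefore gives

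$$\partial_s\mathbb E_su=\rho\,\mathbb E_s\sum_{j:\,q_j=0}\int\nabla_{j,a}u\,d\mu(a),$$

$$\partial_s^2\mathbb E_su=\rho^2\,\mathbb E_s\sum_{j\ne k:\ q_j=q_k=0}\iint\nabla_{j,a}\nabla_{k,a'}u\,d\mu(a)\,d\mu(a').$$

Let $Y=(zI+C)^{-1}$, $A_{j,a}=aY^{1/2}V_j^*V_jY^{1/2}$ and $P_{j,a}=A_{j,a}(I+A_{j,a})^{-1}$. Each $P_{j,a}$ is a positive semidefinite contraction of rank at most $\ell$, and $P_{j,0}=0$. We have $\nabla_{j,a}\operatorname{tr}Y=-\operatorname{tr}(YP_{j,a})$. The identity $I+A+A'=(I+A)(I+A')-AA'$ gives

$$\nabla_{j,a}\nabla_{k,a'}\log\det(zI+C)=\log\det(I-P_{j,a}P_{k,a'})\le-\operatorname{tr}(P_{j,a}P_{k,a'}).$$

Put $\bar P=\rho\sum_{j:\,q_j=0}\int P_{j,a}\,d\mu(a)$. The terms with $j=k$ contribute at most $4Np^2\ell$ to $\operatorname{tr}\bar P^2$. Hence

$$\Phi_{ss}\le-\mathbb E_s\operatorname{tr}\bar P^2+4Np^2\ell,\qquad\Phi_{sz}=-\mathbb E_s\operatorname{tr}(Y\bar P),\qquad\Phi_{zz}=-\mathbb E_s\operatorname{tr}Y^2 .$$

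It follows that

$$F''=\Phi_{ss}-2c\Phi_{sz}+c^2\Phi_{zz}\le-\mathbb E_s\|\bar P-cY\|_F^2+4Np^2\ell,$$

and so $\theta F'(1)\le\theta F'(0)+4w_0^2/B$.

We now evaluate the two derivatives. At $s=1$, we have $\Phi_s=\sum_j\mathbb E\int\log\det(I+aX_j)\,d\mu(a)$. Together with (7), this gives

$$\theta F'(1)=\mathbb E\,\Theta(\mathsf x)-c\,\theta K .$$

At $s=0$, we have $C=0$ and $z=1+c$, so $\Phi_s=\sum_j\int\log\det\big(I+aV_jV_j^*/(1+c)\big)\,d\mu(a)$. The mean eigenvalue of the matrices $V_jV_j^*/(1+c)$ is $\tau(H)/(1+c)\le d/(\eta+\Psi)=x_*$. Since $\Lambda$ is concave and increasing,

$$\theta F'(0)\le\Lambda(x_*)-c\,\theta K/(1+c).$$

Combining these bounds gives

$$\mathbb E\,\Theta(\mathsf x)\le\Lambda(x_*)+c\cdot\frac{\theta Kc}{1+c}+\frac{4w_0^2}{B}.$$

Finally, $\theta Kc/(1+c)\le d\Psi/(\eta+\Psi)=\psi(x_*)$. This proves (8).

*Step 3: a tangent inequality.* The ratio $\psi'(x)/(-\phi'(x))$ is the mean of $y=1/f_0$ over $\{f_0>0\}$, with weights $(y+x)^{-2}$. For $x'>x$, the weights are multiplied by $((y+x)/(y+x'))^2$, which increases with $y$. So this ratio is nondecreasing in $x$. Also, $\Lambda'=\phi=\psi'-x\phi'$.

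In both cases, therefore, $r=\Theta'/(-\phi')$ is positive and nondecreasing. The function $\phi+\Theta/r(x_*)$ has derivative $-\phi'\cdot(r/r(x_*)-1)$, so it is minimized at $x_*$. Thus

$$\mathbb E\,\phi(\mathsf x)\ge\phi(x_*)-\frac{\mathbb E\,\Theta(\mathsf x)-\Theta(x_*)}{r(x_*)}.$$

Equation (7) and Step 2 complete the proof. ∎

### One spectrum in place of a random one

Let $N$ be large, and put

$$\Delta=\lceil\log^2N\rceil,\quad R=\lceil\sqrt N\rceil,\quad J=\lceil(N+R)/2\rceil,\quad\mathcal R=\{-J,\dots,-J+R-1\}.$$

Choose $h_1,\dots,h_\Delta\in\mathbb R/\mathbb Z$ with the following two properties.

- **(P1)** $\big|\Delta^{-1}\sum_i\cos(2\pi h_ij)\big|\le2/\sqrt{\log N}$ for $0<j<N$.
- **(P2)** For every nonzero integer vector $(k_i)$ with $\sum|k_i|\le\sqrt{\log N}$, the distance from $\sum k_ih_i$ to $\mathbb Z$ is at least $N^{-1/4}$.

Independent uniform points have both properties with probability tending to $1$. By Hoeffding's inequality, (P1) fails with probability at most $2/N$. Property (P2) involves at most $(2\Delta+1)^{\sqrt{\log N}}=N^{o(1)}$ vectors, and each fails with probability $2N^{-1/4}$.

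Let $\chi:\mathbb R\to\operatorname{supp}\mu$ be a step function, with finitely many steps, that maps the standard Gaussian law to $\mu$. Define

$$\gamma_j=\sqrt{2/\Delta}\,\sum_{i=1}^\Delta\cos(2\pi h_ij),\qquad\sigma_j=\chi(\gamma_j),\qquad q^{(r)}=(\sigma_{r+1},\dots,\sigma_{r+N}). \tag{9}$$

The sequence $\sigma$ is even. For $r\in\mathcal R$, the vector $q^{(r)}$ uses only indices in $[-J,J]$. We write $\operatorname{avg}_r$ for the mean over $\mathcal R$.

**Lemma 7.** *Fix $m\ge1$ and real functions $u_1,\dots,u_m$ on $\operatorname{supp}\mu$. Let $q$ have law $\mu^{\otimes N}$. As $N\to\infty$,*

$$\operatorname{avg}_r\tau\Big(\prod_{a=1}^mM_a\,u_a\big(D(q^{(r)})\big)\Big)-\mathbb E\,\tau\Big(\prod_{a=1}^mM_a\,u_a\big(D(q)\big)\Big)\longrightarrow0,$$

*uniformly over $\ell$ and over all matrices $M_1,\dots,M_m$ of operator norm at most $1$.*

The matrices $M_a$ may depend on $\sigma$, but not on $r$. The proof combines the moment proof of the central limit theorem for lacunary series (cf. Salem & Zygmund, 1947) with the small bias of random generators (cf. Alon & Roichman, 1994).

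**Proof.** Let $\Pi_j$ be the projection onto the $j$th block, and put $U_h=\sum_{j=1}^Ne^{2\pi ihj}\Pi_j$. With $\mathcal H=\{\pm h_1,\dots,\pm h_\Delta\}$,

$$\Gamma_r:=\sum_{j=1}^N\gamma_{r+j}\Pi_j=(2\Delta)^{-1/2}\sum_{h\in\mathcal H}e^{2\pi ihr}U_h .$$

Let $\Gamma=\sum_jz_j\Pi_j$, where the $z_j$ are independent standard Gaussians. We first show that, for every fixed $m$ and with the stated uniformity,

$$\operatorname{avg}_r\tau(M_1\Gamma_r\cdots M_m\Gamma_r)-\mathbb E\,\tau(M_1\Gamma\cdots M_m\Gamma)\to0. \tag{10}$$

The first term equals

$$(2\Delta)^{-m/2}\sum_{\omega\in\mathcal H^m}\Big(\operatorname{avg}_re^{2\pi ir\sum_a\omega_a}\Big)\,\tau(M_1U_{\omega_1}\cdots M_mU_{\omega_m}).$$

Call $\omega$ *balanced* if each $h_i$ occurs in it as often as $-h_i$. For unbalanced $\omega$, (P2) bounds the geometric average over $r$ by $N^{1/4}/(2R)\le N^{-1/4}$. These terms contribute at most $(2\Delta)^{m/2}N^{-1/4}=o(1)$. This settles odd $m$.

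Let $m$ be even. A balanced tuple that uses $m/2$ distinct indices $i$ determines exactly one pairing of $\{1,\dots,m\}$ into positions with opposite entries. There are $O_m(\Delta^{m/2-1})$ other balanced tuples. Up to $o(1)$, the expression is therefore a sum over pairings of $\mathbb E\,\tau(M_1U_{\omega_1}\cdots M_mU_{\omega_m})$. Here each pair independently receives $(h,-h)$, with $h$ uniform on $\mathcal H$.

We replace the law of $h$ by the uniform law on $\mathbb R/\mathbb Z$, one pair at a time. With the other pairs fixed, cyclicity puts the trace in the form

$$\tau(U_hMU_{-h}M')=\sum_{j,k}e^{2\pi ih(j-k)}\,\tau(\Pi_jM\Pi_kM'),$$

where $M$ and $M'$ are contractions. By the Cauchy–Schwarz inequality,

$$\sum_{j,k}|\tau(\Pi_jM\Pi_kM')|\le\frac1{N\ell}\sum_{j,k}\|\Pi_jM\Pi_k\|_F\,\|\Pi_kM'\Pi_j\|_F\le1 .$$

So, by (P1), each replacement changes the expectation by at most $2/\sqrt{\log N}$. Under the uniform law only the terms with $j=k$ survive. The resulting sum over pairings is Wick's formula for $\mathbb E\,\tau(M_1\Gamma\cdots M_m\Gamma)$. This proves (10).

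By linearity, (10) also holds when the $a$th occurrences of $\Gamma_r$ and $\Gamma$ are replaced by $p_a(\Gamma_r)$ and $p_a(\Gamma)$, for fixed polynomials $p_a$. Polynomials are dense in Gaussian $L^m$. Choose $p_a$ within $\delta\le1$ of $u_a\circ\chi$ in that space.

Taking all $M_a=I$ in (10) shows that the law of $\gamma_{r+j}$, for uniform $(r,j)$, converges to the Gaussian law in every moment. Hence the averages of $|p_a|^m$ and $|p_a-u_a\circ\chi|^m$ converge to their Gaussian values. Now replace $p_a$ by $u_a\circ\chi$ one factor at a time. Hölder's inequality for the traces $\operatorname{avg}_r\tau$ and $\mathbb E\,\tau$ bounds the total change on either side by $O(\delta)+o(1)$. The constant depends only on $m$ and the $u_a$. Let $\delta\to0$. ∎

**Lemma 8.** *Fix $f_0$, $B$ and $d$. As $N\to\infty$,*

$$\operatorname{avg}_r\tau\big(\Sigma(q^{(r)},H)\big)-\mathbb E\,\tau\big(\Sigma(q,H)\big)\to0,$$

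*uniformly over $\ell$ and over $d$-admissible $H$.*

**Proof.** Suppose first that all entries of $q$ lie in $[a,a']$ with $a>0$. This is the case when $\eta=0$. Put $M=(I+aH)^{-1}$ and $u(y)=1-a/y$. Then

$$\Sigma=(D^{-1}+H)^{-1}=a\sum_{m\ge0}\big(M\,u(D)\big)^mM .$$

The $m$th term has norm at most $a(1-a/a')^m$, for every $H\succeq0$. Truncate the series, and apply Lemma 7 to the trace of each remaining term.

If $\eta>0$, the same argument applies after adding $\delta>0$ to every entry of $q$ and $q^{(r)}$. Inserting the minimizer for $q$ into (6) for $q+\delta$ gives

$$0\le\tau\big(\Sigma(q+\delta,H)\big)-\tau\big(\Sigma(q,H)\big)\le\frac{\delta\,\|I-VZ\|_F^2}{N\ell}\le\delta\Big(2+\frac{\|D\|\,\tau(H)}2\Big).$$

Since $\tau(H)\le d/\eta$, we may let $\delta\to0$. ∎

### From signals to the finite model

Put $b=B/N$, and define the bands

$$\Omega_j=\big[(j-\tfrac12)b,\,(j+\tfrac12)b\big)\times\big[-\tfrac12,\tfrac12\big)^{n-1},\qquad j\in\mathbb Z.$$

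Let $g_q$ equal $q_j$ on $\Omega_j$ for $1\le j\le N$, and vanish elsewhere.

**Lemma 9.** *Fix $N$ and $B$. For each $T$ there is an integer $\ell\ge bT^n$ with the following property. For every list $\mathbb S$ of $K$ points, there is a matrix $V\in\mathbb C^{N\ell\times K}$ with $\|V\|_F^2\le KB$ such that, for all $q\in(\operatorname{supp}\mu)^N$,*

$$\mathrm{Err}_{g_q}(\mathbb S)\ge\min_Z\big\{\|D^{1/2}(I-VZ)\|_F^2+\eta\|Z\|_F^2\big\}-o(T^n). \tag{11}$$

*The matrix $V$ does not depend on $q$, and the remainder is uniform in $\mathbb S$ and $q$.*

**Proof.** Let $\mathcal L=(b^{-1}\mathbb Z\times\mathbb Z^{n-1})\cap W$ and $\ell=|\mathcal L|$. Then $\ell\ge bT^n$ and $\ell=O(T^n)$. The functions $b^{-1/2}\mathbf 1_{\Omega_j}\mathbf e_s$, for $1\le j\le N$ and $s\in\mathcal L$, are orthonormal. Let $\mathcal U$ be the isometry with these columns. Then $\mathcal U^*\sqrt{g_q}=D^{1/2}\mathcal U^*$.

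Put $\Xi=\mathcal U^*\mathcal F\mathcal F^*\mathcal U$, so that $0\preceq\Xi\preceq I$. Its diagonal entry at $(j,s)$ is the mass given to $W$ by the probability density $t\mapsto b^{-1}\big|\int_{\Omega_0}\mathbf e_{s-t}\big|^2$. This is a translate by $s$ of a fixed density. All but $o(T^n)$ of the points $s$ are at distance at least $\sqrt T$ from $\partial W$. Hence

$$\|I-\Xi\|_F^2\le\operatorname{tr}(I-\Xi)=o(T^n).$$

Let $\mathcal V$ have the columns $\mathbf e_{t_k}$, restricted to $\Omega_1\cup\dots\cup\Omega_N$. Each has squared norm $B$. Put $V=\mathcal U^*\mathcal V$.

Let $v(t)$ be the minimizer of least norm in (1) for $g_q$. It is continuous in $t$. With $\mathcal Zu=\int_Wu(t)v(t)\,dt$,

$$\mathrm{Err}_{g_q}(\mathbb S)=\|\sqrt{g_q}\,(\mathcal F-\mathcal V\mathcal Z)\|_F^2+\eta\|\mathcal Z\|_F^2 .$$

Multiply both operators on the right by the contraction $\mathcal F^*\mathcal U$, and multiply the first on the left by $\mathcal U^*$. With $Z=\mathcal Z\mathcal F^*\mathcal U$, this gives

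$$\mathrm{Err}_{g_q}(\mathbb S)\ge\|D^{1/2}(\Xi-VZ)\|_F^2+\eta\|Z\|_F^2 .$$

Replacing $\Xi$ by $I$ changes the square root of the right side by $o(T^{n/2})$. Since $\mathrm{Err}_{g_q}(\mathbb S)=O(T^n)$, inequality (11) follows. ∎

**Proof of Theorem 2.** We prove the bound with $4\varepsilon$ in place of $\varepsilon$. The parameters are chosen in the following order.

1. Choose rates $0=d_0<d_1<\dots<d_m$ with $\Psi_f(d_{i-1})-\Psi_f(d_i)\le\varepsilon$ and $0<\Psi_f(d_m)\le\varepsilon$.

2. Choose a simple function $f_0$ and $\delta>0$ such that $\Psi_{f_0}(d_i)\ge\Psi_f(d_i)-\varepsilon$ for $1\le i\le m$, and
$$(1+\delta)\,|\{f_0>y\}|\le|\{f>y\}|\quad\text{for all }y>0 .$$
To do so, approximate $f$ from below in $L^1$ and shrink the approximant by a dilation close to $1$. Then $\psi_{f_0}\to\psi_f$ pointwise. The roots in (3) converge, and so do the values $\Psi_{f_0}(d_i)$.

3. Choose $B$ so that $c_0/B\le\varepsilon$ in Lemma 6 for each of $d_1,\dots,d_m$. For $\eta=0$, take $B=w_0$.

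4. By Lemmas 6 and 8, all large $N$ satisfy
$$B\operatorname{avg}_r\tau\big(\Sigma(q^{(r)},H)\big)\ge\Psi_f(d_i)-3\varepsilon \tag{12}$$
for $1\le i\le m$, every $\ell$ and every $d_i$-admissible $H$.

Let $g_0$ equal $\sigma_j$ on $\Omega_j$ for $|j|\le J$, and vanish elsewhere. It is even up to a null set. Lemma 7, with one factor and $M_1=I$, shows that the frequencies of the values in $q^{(r)}$, averaged over $r$, converge to $\mu$. Each $q^{(r)}$ omits only $O(\sqrt N)$ indices of $[-J,J]$. So $|\{g_0=a\}|\to|\{f_0=a\}|$ for every $a>0$. We fix $N$ so large that (12) holds and

$$|\{g_0>y\}|\le|\{f>y\}|\quad\text{for all }y>0. \tag{13}$$

Now let $|\mathbb S|\le d_iT^n$. For every $r\in\mathcal R$, the function $g_0$ dominates a translate of $g_{q^{(r)}}$. By Lemma 5,

$$\mathrm{Err}_{g_0}(\mathbb S)\ge\operatorname{avg}_r\mathrm{Err}_{g_{q^{(r)}}}(\mathbb S).$$

Lemma 9 supplies one matrix $V$ for all $r$. Note that $|\mathbb S|\le d_iN\ell/B$, because $N\ell\ge BT^n$. There are two cases.

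- If $\eta>0$, then $H=VV^*/\eta$ is $d_i$-admissible. By (6), the minimum in (11) equals $\operatorname{tr}\Sigma(q,H)$.
- If $\eta=0$, that minimum is the limit of $\operatorname{tr}\Sigma(q,VV^*/\eta')$ as $\eta'\downarrow0$. Every matrix $VV^*/\eta'$ is $d_i$-admissible, because the trace condition is void.

In both cases, (11) and (12) give

$$T^{-n}\mathrm{Err}_{g_0}(\mathbb S)\ge\Psi_f(d_i)-3\varepsilon-o(1)\qquad(T\to\infty),$$

uniformly in $\mathbb S$. Hence $\mathcal E_{g_0}(d_i)\ge\Psi_f(d_i)-3\varepsilon$.

For $d\le d_m$, round $d$ up to one of $d_1,\dots,d_m$ and use that $\mathcal E_{g_0}$ is nonincreasing. For $d>d_m$, we have $\Psi_f(d)\le\varepsilon$. Thus $\mathcal E_{g_0}(d)\ge\Psi_f(d)-4\varepsilon$ for every $d$. By Lemma 5(iii), the same bound holds in every finite window.

It remains to enlarge $g_0$ to a rearrangement of $f$. The map

$$\iota(\xi)=|\{g_0>g_0(\xi)\}|+|\{\zeta:\ g_0(\zeta)=g_0(\xi),\ |\zeta|\le|\xi|\}|$$

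is even almost everywhere, and it carries Lebesgue measure on $\mathbb R^n$ to Lebesgue measure on $(0,\infty)$. Let $f^\downarrow$ and $g_0^\downarrow$ be the decreasing rearrangements on $(0,\infty)$, and put $g=f^\downarrow\circ\iota$. Then $g$ is even and $g\sim f$. By (13), $g\ge g_0^\downarrow\circ\iota=g_0$ almost everywhere. Lemma 5(i) now gives the first assertion.

The second assertion follows from the first and from Theorem 1, because $\Psi_g=\Psi_f$ whenever $g\sim f$. ∎
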